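\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Fb}{\mathbb F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Sf}{\mathfrak S}
\newcommand{\sn}[1]{\|#1\|_\diamond}

\begin{document}

\title[Sensing tensors with spectral penalties]{Sensing tensors with convex functions of the spectra of all matricizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many convex penalties for low rank tensor recovery, including the Romera-Paredes--Pontil functional studied by Chr\'etien and Wei, depend only on singular values of matricizations. We determine how far such penalties can be improved at fixed order $D\ge3$. Consider any convex function of an $n\times\cdots\times n$ tensor which is minimized only at zero and depends, in an arbitrary way, on the singular values of all $2^{D-1}-1$ matricizations. For large $n$ and every $r\le n$, we show that it needs at least of order $r^{\lfloor D/2\rfloor}n^{\lceil D/2\rceil}$ Gaussian measurements in the worst case over Tucker rank at most $r$. The nuclear norm of a single balanced matricization is therefore optimal in this class, up to a factor depending on $D$. When $n$ exceeds a fixed polynomial in $r$, we also obtain a lower bound for each individual tensor. The proofs rest on a construction which changes the spectrum of one matricization and leaves all the others unchanged.
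\end{abstract}

\maketitle

\section{Introduction}
Tensors of low rank appear in latent variable models and in imaging, and one often wishes to recover them from a few linear measurements. Chr\'etien and Wei \cite{CW} analysed two convex programs for Gaussian measurements. The first minimizes the tensor nuclear norm. It estimates a rank one $n\times\cdots\times n$ tensor of order $D$ from $O(n)$ measurements, but this norm is hard to compute. The second minimizes the Romera-Paredes--Pontil functional \cite{RP}, a function of the singular values of the mode matricizations. The bound obtained for it is much weaker.

One may ask whether a better function of singular values could close the gap, especially if it may use \emph{every} way of splitting the modes into rows and columns. Singular values carry enough information: nonconvex minimization of the mode ranks recovers tensors of Tucker rank $r$ from $O(r^D+rn)$ measurements \cite{MHWG}.

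The purpose of this note is to show that no convex function of them closes the gap. Let $1\le k\le D/2$, and consider convex penalties, minimized only at zero, which depend on the spectra of the matricizations with at most $k$ row modes. The choice $k=\lfloor D/2\rfloor$ allows all matricizations. Up to constants depending on $D$, we prove the following.
\begin{itemize}
\item For large $n$, the best such penalty needs $r^kn^{D-k}$ Gaussian measurements in the worst case over Tucker rank at most $r$. Well below this number, its output is almost orthogonal to an explicit target (Theorem \ref{main1}).
\item If $n\ge Cr^{D^3}$, each tensor of Tucker rank at most $r$ needs at least $\kappa n^{D-k}$ Gaussian measurements for exact recovery. Here $\kappa$ is the smallest squared ratio of nuclear to Frobenius norm among its matricizations with $k$ row modes (Theorem \ref{main2}).
\item For rank one tensors, in any format with large enough sides and for any family of matricizations, no such penalty beats the best single matricization of the family (Theorem \ref{main3}).
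\end{itemize}
In all three results the penalty may be chosen after seeing the target and the measurements.

\section{Main facts about tensors and their spectra}
Fix $D\ge3$ and write $[D]=\{1,\dots,D\}$. The letters $c$ and $C$ denote positive constants which depend only on $D$ and may change from line to line. We do not optimize them.

\subsection{Basic notations and operations}
A tensor is a real array indexed by a product $I_1\times\cdots\times I_D$ of finite sets. Its \emph{size} is $\max_d|I_d|$. The basis tensors are denoted by $e_x$, and $x_S$ is the restriction of the multi-index $x$ to $S\subset[D]$. The matricization $\Xc_{(S)}$ has rows indexed by $x_S$ and columns by $x_{S^c}$. The Tucker rank is at most $r$ if every $\Xc_{(d)}=\Xc_{(\{d\})}$ has rank at most $r$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms.

The direct sum $\Xc\oplus\Yc$ is the block diagonal tensor indexed by the disjoint unions $I_d\sqcup J_d$. The Kronecker product $\Xc\boxtimes\Yc$ is indexed by the products $I_d\times J_d$ and has entries $\Xc_x\Yc_y$.

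\subsection{The spectra}
Let $\sigma^{(S)}(\Xc)$ be the multiset of nonzero singular values of $\Xc_{(S)}$. Spectra are concatenated by $\oplus$ and multiplied pairwise by $\boxtimes$. To be able to subtract them, we put
\[
\mu_S(\Xc)=\sum_{s\in\sigma^{(S)}(\Xc)}[s^2]
\]
in the free abelian group on the symbols $[a]$, $a>0$, with the convention $[0]=0$.

A \emph{family} $\Sf$ is a nonempty collection of nonempty proper subsets of $[D]$, no two of which are complementary. The last condition costs nothing, since $\sigma^{(S)}=\sigma^{(S^c)}$. For $1\le k\le D/2$, the family $\Sf_k$ consists of the sets with $1\le|S|\le k$, keeping one set from each complementary pair when $k=D/2$. Given $\Sf$, we call two tensors \emph{isospectral}, and write $\Xc\simeq\Yc$, if $\mu_S(\Xc)=\mu_S(\Yc)$ for all $S\in\Sf$.

\subsection{Spectral penalties and seminorms}
A function on $\Rb^{n_1\times\cdots\times n_D}$ is \emph{$\Sf$-spectral} if it takes equal values at isospectral tensors. We evaluate it on tensors of smaller format by padding with zeros, and the way of padding does not matter. An \emph{$\Sf$-penalty} is a convex $\Sf$-spectral function $f$ with values in $(-\infty,+\infty]$ such that $f(\Xc)>f(0)$ for $\Xc\ne0$.

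A spectral seminorm $\sn\cdot$ is invariant under orthogonal maps in each mode. An orthogonal projection is the average of two orthogonal maps, so projecting in any mode does not increase $\sn\cdot$. In particular, whenever the direct sum fits in the format,
\begin{equation}\label{sum}
\sn\Xc\le\sn{\Xc\oplus\Yc}\le\sn\Xc+\sn\Yc.
\end{equation}

\subsection{Code tensors}
Call $q$ \emph{admissible} if $q=1$, or if $q$ is a power of two and $q\ge D$. For admissible $q>1$ and $1\le j\le D$, let $\Gamma_j(q)\subset\Fb_q^D$ be the Reed--Solomon code of the values of polynomials of degree less than $j$ at $D$ fixed distinct points. Any $j$ coordinates give a bijection from $\Gamma_j(q)$ to $\Fb_q^j$. We let $\Fb_1$ and $\Gamma_j(1)$ be singletons. Given $k\le D/2$ and an admissible $r$, set
\[
\Hc_r=r^{-k/2}\sum_{x\in\Gamma_k(r)}e_x .
\]
This is a standard example of a $k$-uniform state in quantum information; see \cite{GZ}. Note that $\Hc_1$ is a unit rank one tensor.

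If $|S|\le k$, then $x_{S^c}$ determines $x\in\Gamma_k(r)$. Hence $\sigma^{(S)}(\Hc_r)$ consists of $r^{|S|}$ copies of $r^{-|S|/2}$, and this remains true after any change of signs of the entries. A cube is the convex hull of its vertices, so every $\Sf_k$-spectral seminorm satisfies
\begin{equation}\label{cube}
\Big\|\sum_{x\in\Gamma_k(r)}z_xe_x\Big\|_\diamond\le r^{k/2}\max_x|z_x|\ \sn{\Hc_r}.
\end{equation}
We also have, for every $\Xc$,
\begin{equation}\label{twirl}
|\langle\Xc,\Hc_r\rangle|\,\sn{\Hc_r}\le\sn\Xc .
\end{equation}
This is the usual averaging over a stabilizer group. First project $\Xc$ onto the indices $\Fb_r^D$, which suffices if $r=1$. Let $\chi:\Fb_r\to\{\pm1\}$ be a nontrivial additive character. Multiply the entry $x$ by $\prod_d\chi(\xi_dx_d)$ and average over $\xi$ in the dual code. This removes the entries outside $\Gamma_k(r)$. Averaging over translations by codewords then gives $\langle\Xc,\Hc_r\rangle\Hc_r$. None of these steps increases the seminorm.

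\section{Lower bounds for tensor recovery using spectral penalties}
\subsection{Previous works}
Given filters $\Gc_1,\dots,\Gc_m$ and a target $\Xc^\sharp$, we consider the program
\begin{equation}\label{prog}
\min_\Xc\ f(\Xc)\quad\text{s.t.}\quad\langle\Gc_i,\Xc\rangle=\langle\Gc_i,\Xc^\sharp\rangle,\quad i=1,\dots,m.
\end{equation}
A \emph{solution} $\hat\Xc$ is a minimizer at which $f$ is finite. The filters are \emph{Gaussian} if all their entries are independent $\mathcal N(0,1)$ variables.

For the tensor nuclear norm, \cite[Section 3.2]{CW} gives $\Eb\|\hat\Xc-\Xc^\sharp\|_F\le C\sqrt{n/m}\,\|\Xc^\sharp\|_*$. (The statement there prints $m$ in the denominator, while its proof gives $\sqrt m$.) For $\Xc^\sharp=\Hc_r$, this error is at most $C\sqrt{r^kn/m}$.

Mu, Huang, Wright and Goldfarb \cite{MHWG} proved that weighted sums of the nuclear norms of the mode matricizations need of order $rn^{D-1}$ measurements. They also showed that the nuclear norm of one balanced matricization, their square norm, needs only $O(r^{\lfloor D/2\rfloor}n^{\lceil D/2\rceil})$. Lower bounds for nondecreasing convex functions of given norms are due to Oymak, Jalali, Fazel, Eldar and Hassibi \cite{OJFEH}. Kliesch, Szarek and Jung \cite{KSJ} treated optimally weighted maxima, including maxima over several balanced matricizations. Functions of the mode spectra are also studied in \cite{CW2}, from the point of view of subdifferentials.

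The lower bounds in \cite{MHWG,OJFEH,KSJ} take as input the Euclidean Lipschitz constants of the norms being combined. If $f$ is given as a convex, symmetric, nondecreasing function of the spectra, such estimates can be obtained by majorization. We assume no such form. Invariance under orthogonal maps in each mode cannot replace it, since the tensor nuclear norm has this invariance. Nor can we prescribe spectra freely. Deciding which spectra of overlapping matricizations occur together is a difficult form of the quantum marginal problem \cite{HW}. Our contribution is to get around this in Section \ref{iso}.

The link with recovery is the following variant of the argument of \cite{OJFEH,MHWG}. From now on, $P$ is the orthogonal projection onto the span of the filters.

\begin{lemm}\label{gauge}
Let $f$ be an $\Sf$-penalty and let $\hat\Xc\ne0$ be a solution of \eqref{prog}. There is an $\Sf$-spectral seminorm such that $\sn{\hat\Xc}\le1\le\sn{P\Xc^\sharp}$.
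\end{lemm}
\begin{proof}
The set $K=\{f\le f(\hat\Xc)\}$ is convex and invariant under orthogonal maps in each mode. It is therefore symmetric and contains a nonzero multiple of each basis tensor. Its gauge $\sn\cdot$ is thus a spectral seminorm, and $\sn{\hat\Xc}\le1$. Suppose that $P\Xc^\sharp=t\Zc$ with $\Zc\in K$ and $0<t<1$. Then $f(P\Xc^\sharp)\le tf(\hat\Xc)+(1-t)f(0)<f(\hat\Xc)$, which is impossible because $P\Xc^\sharp$ is feasible.
\end{proof}

The bounds on $\hat\Xc$ in the next three theorems are trivial for $\hat\Xc=0$, so we use this seminorm in their proofs.

\subsection{Recovery at a given Tucker rank}
\begin{theo}\label{main1}
Let $1\le k\le D/2$, let $r\le cn$ be admissible, and let $\Xc^\sharp=\Hc_r\in\Rb^{n\times\cdots\times n}$. Assume that the filters are Gaussian. There is a random variable $\eta$ with
\[
\Eb\,\eta\le C\sqrt{\frac{m}{r^kn^{D-k}}}
\]
such that, for all $\Sf_k$-penalties simultaneously, every solution of \eqref{prog} satisfies $|\langle\hat\Xc,\Xc^\sharp\rangle|\le\eta$. In particular, $\|\hat\Xc-\Xc^\sharp\|_F\ge1-\eta$.
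\end{theo}
\begin{proof}
Consider the norm
\begin{equation}\label{nu}
\nu_r(\Yc)=\max_{S\in\Sf_k}\max\big\{r^{|S|/2}\|\Yc_{(S)}\|,\ r^{-|S|/2}\|\Yc_{(S)}\|_*\big\},
\end{equation}
for which $\nu_r(\Hc_r)=1$. By \eqref{twirl}, Lemma \ref{gauge} and Corollary \ref{compare} below,
\[
|\langle\hat\Xc,\Hc_r\rangle|\,\sn{\Hc_r}\le1\le\sn{P\Hc_r}\le C\sn{\Hc_r}\,\nu_r(P\Hc_r).
\]
Thus $\sn{\Hc_r}>0$, and we may take $\eta=C\nu_r(P\Hc_r)$.

If $m\ge n^D$, then $P$ is the identity and the bound on $\Eb\,\eta$ is clear. Otherwise, rotation invariance gives
\[
P\Hc_r=\delta\Hc_r+\sqrt{\delta(1-\delta)}\ \Uc,
\]
where $\delta=\|P\Hc_r\|_F^2$ has mean $m/n^D$, and $\Uc$ is independent of $\delta$ and uniform on the unit sphere of $\Hc_r^\perp$. A standard Gaussian tensor $\Gc$ satisfies Gordon's bound $\Eb\|\Gc_{(S)}\|\le2n^{(D-|S|)/2}$ for $S\in\Sf_k$. Both terms in \eqref{nu} are at most $n^{|S|}r^{-|S|/2}\|\Yc_{(S)}\|$, so
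\[
\Eb\,\nu_r(\Gc)\le2^Dn^{D/2}(n/r)^{k/2}.
\]
The projection $\Gc'$ of $\Gc$ onto $\Hc_r^\perp$ satisfies $\Eb\,\nu_r(\Gc')\le\Eb\,\nu_r(\Gc)$ by Jensen's inequality, and $\Eb\|\Gc'\|_F\ge n^{D/2}/2$. Hence $\Eb\,\nu_r(\Uc)\le2^{D+1}(n/r)^{k/2}$, and
\[
\Eb\,\nu_r(P\Hc_r)\le\frac m{n^D}+2^{D+1}\sqrt{\frac m{n^D}}\Big(\frac nr\Big)^{k/2}\le C\sqrt{\frac m{r^kn^{D-k}}}.\qedhere
\]
\end{proof}

For $n\ge C$ and any $1\le r\le n$, there is an admissible $r_1\le\min(r,cn)$ within a constant factor of $r$. So every $\Sf_k$-penalty needs $cr^kn^{D-k}$ measurements in the worst case over Tucker rank at most $r$. Conversely, if $|S|=k$, then $\Xc^\sharp_{(S)}$ is an $n^k\times n^{D-k}$ matrix of rank at most $r^k$. Its nuclear norm recovers it with high probability from $Cr^kn^{D-k}$ measurements; see \cite[Section 4]{MHWG}. The order in Theorem \ref{main1} is therefore sharp, and the case $k=\lfloor D/2\rfloor$ gives the optimality of the square norm.

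\subsection{Recovery of an individual tensor}
The obstruction is not special to code tensors, and its deterministic part holds for arbitrary filters. For $\Xc^\sharp\ne0$, put
\[
\tau(\Xc)=\min_{|S|=k}\|\Xc_{(S)}\|_*,\qquad\kappa=\tau(\Xc^\sharp)^2/\|\Xc^\sharp\|_F^2 .
\]

\begin{theo}\label{main2}
Let $1\le k\le D/2$ and let $0\ne\Xc^\sharp\in\Rb^{n\times\cdots\times n}$ have Tucker rank at most $r$, where $n\ge Cr^{D^3}$. Let $\Pi$ project each mode $d$ orthogonally onto the column space of $\Xc^\sharp_{(d)}$. For any filters and any $\Sf_k$-penalty, every solution of \eqref{prog} satisfies
\[
\tau(\Pi\hat\Xc)\le Cn^{k/2}\|P\Xc^\sharp\|_F .
\]
Suppose moreover that the filters are Gaussian, or that they are fixed and $\Xc^\sharp$ is multiplied in each mode by independent Haar orthogonal matrices. Then, outside an event of probability at most $Cm/(\kappa n^{D-k})$, the target is not a solution for any $\Sf_k$-penalty.
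\end{theo}
\begin{proof}
The tensor $\Pi\hat\Xc$ has Tucker rank at most $r$, and $\sn{\Pi\hat\Xc}\le1\le\sn{P\Xc^\sharp}$. The first claim follows from Lemma \ref{every} below with $\Xc=\Pi\hat\Xc$ and $\Yc=P\Xc^\sharp$. If $\Xc^\sharp$ is a solution, it gives $\kappa\|\Xc^\sharp\|_F^2\le Cn^k\|P\Xc^\sharp\|_F^2$. In the first random model $\Eb P$ is a multiple of the identity, and in the second so is the covariance of the target. In both, $\Eb\|P\Xc^\sharp\|_F^2\le mn^{-D}\|\Xc^\sharp\|_F^2$. Markov's inequality concludes the proof.
\end{proof}

As in \cite{MHWG}, the bound involves $\kappa$ rather than the ranks. It is comparable to the smallest rank of the $\Xc^\sharp_{(S)}$, $|S|=k$, when these matrices are well conditioned on their ranges.

\subsection{Other formats and families}
For a format $n_1\times\cdots\times n_D$, write $n_S=\prod_{d\in S}n_d$.

\begin{theo}\label{main3}
Assume that $\min_dn_d\ge C$. Let $\Sf$ be any family and put $m_0=\min_{S\in\Sf}\max(n_S,n_{S^c})$. Let $\Xc^\sharp$ be a unit rank one tensor and let the filters be Gaussian. There is a random variable $\eta$ with $\Eb\,\eta\le C\sqrt{m/m_0}$ such that $|\langle\hat\Xc,\Xc^\sharp\rangle|\le\eta$ for all $\Sf$-penalties and all solutions of \eqref{prog}.
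\end{theo}
\begin{proof}
Every matricization in $\Sf$ has rank at most $M=n_{[D]}/m_0$. Projecting $\hat\Xc$ onto the factors of $\Xc^\sharp$ and using Theorem \ref{largest} below, we get
\[
|\langle\hat\Xc,\Xc^\sharp\rangle|\,\sn{\Hc_1}\le1\le\sn{P\Xc^\sharp}\le C\sn{\Hc_1}\sqrt M\,\|P\Xc^\sharp\|_F .
\]
Take $\eta=C\sqrt M\|P\Xc^\sharp\|_F$ and use $\Eb\|P\Xc^\sharp\|_F^2\le m/n_{[D]}$.
\end{proof}

This is also sharp in order, since the nuclear norm of the best matricization in $\Sf$ succeeds with $Cm_0$ measurements.

\subsection{The Romera-Paredes--Pontil relaxation}
Let $\sigma(\Xc)\in\Rb^{Dn}$ list the singular values of the block diagonal matrix $D^{-1/2}\operatorname{diag}(\Xc_{(1)},\dots,\Xc_{(D)})$. Let $\omega_\alpha^{**}$ be the convex envelope of $\|\cdot\|_0$ on the Euclidean ball of radius $\alpha$, equal to $+\infty$ outside it. The penalty of \cite[Section 3.3]{CW} is $f=\omega_\alpha^{**}\circ\sigma$, and the error bound given there contains a factor of order at least $n^{D+1}$. The right number of measurements is of order $rn^{D-1}$.

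\begin{coro}
Let $f=\omega_\alpha^{**}\circ\sigma$ and let the filters be Gaussian. If $\Xc^\sharp\in\Rb^{n\times\cdots\times n}$ has Tucker rank at most $r$ and $\|\Xc^\sharp\|_F\le\alpha$, then
\[
\Eb\|\hat\Xc-\Xc^\sharp\|_F\le C\alpha\sqrt{rn^{D-1}/m}.
\]
If $r\le cn$ is admissible, there is a unit tensor $\Xc^\sharp$ of Tucker rank $r$ such that, for every $\alpha\ge1$,
\[
\Eb\|\hat\Xc-\Xc^\sharp\|_F\ge1-C\sqrt{m/(rn^{D-1})}.
\]
\end{coro}
\begin{proof}
The function $\omega_\alpha^{**}$ is convex and invariant under permutations and sign changes, so $f$ is convex \cite{Lewis}. The convex function $\|s\|_1^2/\alpha^2$ lies below $\|s\|_0$ on the ball, hence below $\omega_\alpha^{**}$. So $f$ is an $\Sf_1$-penalty, and the lower bound follows from Theorem \ref{main1}.

Since $f(\hat\Xc)\le f(\Xc^\sharp)\le Dr$, the same inequality shows that $\hat\Xc-\Xc^\sharp$ lies in $K=\{\Zc:\|\Zc_{(1)}\|_*\le2D\alpha\sqrt r\}$. By the $M^*$ bound \cite{V}, the section of a symmetric convex body $K$ by the kernel of the filters has expected diameter at most $Cm^{-1/2}\,\Eb\sup_{\Zc\in K}\langle\Gc,\Zc\rangle$. Here the last expectation is at most $4D\alpha\sqrt{rn^{D-1}}$.
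\end{proof}

\section{Some results on isospectral tensors}\label{iso}
To compare $\sn\Xc$ with $\sn\Yc$, we construct tensors $\Ac$ and $\Bc$ such that
\[
\Xc\oplus\Ac\simeq\Yc\oplus\Bc,
\]
where $\Ac$ and $\Bc$ have controlled seminorm. They must have size $O(n)$, although as many as $n^k$ singular values have to be matched exactly in each matricization. Inequivalent isospectral tensors built from GHZ states and entangled pairs are familiar in quantum information \cite{BPRST}. We use the same building blocks, placed on the words of a code.

\subsection{Changing a single spectrum}
For a list $L$ of pairs of nonnegative numbers, define
\[
\partial L=\sum_{(a,b)\in L}\big([a+b]-[a]-[b]\big).
\]
The \emph{weight} of a pair is $\sqrt{a+b}$. Call a set $\Gamma$ of multi-indices \emph{separated} if $x_{T^c}$ determines $x\in\Gamma$ for each $T\in\Sf$. Let $1_R\in\{0,1\}^D$ be the indicator vector of $R$.

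\begin{lemm}\label{gadget}
Let $S\in\Sf$ and let $\Gamma$ be separated. Assume that each element of $\Gamma_S=\{x_S:x\in\Gamma\}$ comes from exactly $g$ points of $\Gamma$. Given $L=((a_t,b_t))_{t\in\Gamma_S}$, define for $S\subset R\subset[D]$
\[
\Zc_R=g^{-1/2}\sum_{x\in\Gamma}e_x\boxtimes\big(\sqrt{a_{x_S}}\;e_{1_\emptyset}+\sqrt{b_{x_S}}\;e_{1_R}\big).
\]
Then, for every $T\in\Sf$,
\[
\sum_{R\supset S}(-1)^{|R\setminus S|}\mu_T(\Zc_R)=\begin{cases}\partial L&\text{if }T=S,\\0&\text{otherwise.}\end{cases}
\]
\end{lemm}
\begin{proof}
Since $\Gamma$ is separated, the matrix $(\Zc_R)_{(T)}(\Zc_R)_{(T)}^t$ is block diagonal, with one block for each value $u$ of $x_T$. This block is $g^{-1}\sum_{x:\,x_T=u}M_xM_x^t$, where $M_x$ has the entry $\sqrt{a_{x_S}}$ at position $(1_\emptyset,1_\emptyset)$, the entry $\sqrt{b_{x_S}}$ at position $(1_{R\cap T},1_{R\setminus T})$, and zeros elsewhere. Put
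\[
A_u=g^{-1}\sum_{x:\,x_T=u}a_{x_S},\qquad B_u=g^{-1}\sum_{x:\,x_T=u}b_{x_S}.
\]
These numbers do not depend on $R$. There are three cases.
\begin{itemize}
\item If $R$ meets both $T$ and $T^c$, the block is diagonal and contributes $[A_u]+[B_u]$ to $\mu_T(\Zc_R)$.
\item If $R\subset T^c$, the block has a single entry and contributes $[A_u+B_u]$.
\item If $R\subset T$, then $S\subset T$. All the $M_x$ in the block are then equal, and they have a single column. The contribution is again $[A_u+B_u]$.
\end{itemize}
Therefore
\[
\mu_T(\Zc_R)=\sum_u\big([A_u]+[B_u]\big)+\big(\mathbf 1_{R\subset T}+\mathbf 1_{R\subset T^c}\big)\sum_u\big([A_u+B_u]-[A_u]-[B_u]\big).
\]
The sum $\sum_{S\subset R\subset U}(-1)^{|R\setminus S|}$ equals $1$ if $U=S$ and $0$ otherwise. Apply this with $U=[D]$, $U=T$ and $U=T^c$, noting that $S\ne[D]$ and $S\ne T^c$. Finally, $(A_u,B_u)=(a_u,b_u)$ when $T=S$.
\end{proof}

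\subsection{Merging singular values}
The next lemma brings a spectrum to a form which depends only on its total mass. It uses Huffman's merging rule \cite{Huffman}.

\begin{lemm}\label{merge}
Let $\lambda_1,\dots,\lambda_p\in(0,\theta]$ have sum $u\theta+v$, with $u$ an integer and $0\le v<\theta$. Then
\[
\sum_i[\lambda_i]-u[\theta]-[v]=\partial L-\partial L',
\]
where each of the lists $L,L'$ has at most $2p$ pairs, all weights at most $\sqrt\theta$, and total weight at most $9\sum_i\sqrt{\lambda_i}$.
\end{lemm}
\begin{proof}
Lay intervals of lengths $\lambda_i$ end to end, starting at $0$, and cut them at the multiples of $\theta$. Each interval is cut at most once. Let $L$ list the pairs of lengths produced by the cuts. There are at most $2p$ pieces, and the square roots of their lengths sum to at most $\sqrt2\sum_i\sqrt{\lambda_i}$. Between consecutive multiples of $\theta$, repeatedly replace the two smallest lengths by their sum until only one is left. Let $L'$ list the merged pairs. The identity follows by telescoping, and only the total weight of $L'$ needs an argument.

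Follow one piece, and let $z_0\le z_1\le\cdots$ be the lengths of the successive groups containing it. When the group of length $z_h$ is merged, all groups in the same cell which are not involved have length at least $z_h$. Hence $z_{h+2}\ge z_{h+1}+z_h\ge2z_h$. Writing each weight $\sqrt z$ as $z/\sqrt z$, we find that the total weight of $L'$ is
\[
\sum_{\text{pieces}}z_0\sum_{h\ge1}z_h^{-1/2}\le\Big(1+2\sum_{l\ge1}2^{-l/2}\Big)\sum_{\text{pieces}}\sqrt{z_0}\le6\sqrt2\sum_i\sqrt{\lambda_i}.\qedhere
\]
\end{proof}

\subsection{Comparison with code tensors}
For a multiset $s$ of positive numbers and $p\ge1$, put
\[
|s|_p=\max\Big\{p^{1/2}\max_is_i,\ p^{-1/2}\sum_is_i\Big\},
\]
with $|\emptyset|_p=0$. Let $\triangle$ denote the symmetric difference of multisets.

\begin{lemm}\label{lip}
Let $\sn\cdot$ be an $\Sf_k$-spectral seminorm on $\Rb^{n\times\cdots\times n}$. Let $r\le cn$ be admissible, and let $\Xc$ and $\Yc$ have size at most $cn$. Then
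\[
\big|\,\sn\Xc-\sn\Yc\big|\le C\sn{\Hc_r}\max_{S\in\Sf_k}\big|\sigma^{(S)}(\Xc)\,\triangle\,\sigma^{(S)}(\Yc)\big|_{r^{|S|}}.
\]
\end{lemm}
\begin{proof}
If the maximum is zero, then $\Xc\simeq\Yc$. Otherwise we rescale so that it equals $1$. Let $n'$ be the largest of $r$ and the two sizes. Since $\sum_is_i^2\le|s|_p^2$, the squared Frobenius norms of $\Xc$ and $\Yc$ differ by at most $1$. We make them equal by adding a direct summand $t\Hc_r$, $0\le t\le1$, to one of the two tensors. By \eqref{sum}, this changes its seminorm by at most $\sn{\Hc_r}$.

Fix $S\in\Sf_k$ and put $j=|S|$. We can now write
\[
\mu_S(\Xc)-\mu_S(\Yc)=\sum_i[\lambda_i]-\sum_i[\lambda'_i]
\]
with $\sum_i\lambda_i=\sum_i\lambda_i'$. Each of the two sequences has at most $2n'^{\,j}$ terms, all at most $r^{-j}$, and the square roots of its terms sum to at most $2r^{j/2}$. Apply Lemma \ref{merge} to both, with $\theta=r^{-j}$. The terms $u[\theta]+[v]$ cancel, so $\mu_S(\Xc)-\mu_S(\Yc)$ is a signed sum of four terms $\partial L$. Each of these lists has at most $4n'^{\,j}$ pairs, weights at most $r^{-j/2}$, and total weight at most $18r^{j/2}$.

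Choose an admissible $q$ with $4n'\le qr\le8Dn'$, and let
\[
\Gamma=\Gamma_j(q)\times\Gamma_k(r)\subset(\Fb_q\times\Fb_r)^D .
\]
This set is separated, because $|T^c|\ge k\ge j$ for $T\in\Sf_k$. We have $\Gamma_S=\Fb_q^S\times\Fb_r^S$ and $g=r^{k-j}$. Take one of the four lists and pad it with pairs $(0,0)$. Index it by $\Gamma_S$ in decreasing order of weight, filling the blocks $\{y\}\times\Fb_r^S$ one after the other. Let $w_y$ be the largest weight in block $y$. Except in the first block, $w_y$ is at most the mean weight of the preceding block. Thus
\[
\sum_yw_y\le r^{-j/2}+r^{-j}\cdot18r^{j/2}=19r^{-j/2}.
\]
Each tensor $\Zc_R$ of Lemma \ref{gadget} is a sum of two terms for each $y$. These terms are supported on copies of $\Gamma_k(r)$ and have entries at most $g^{-1/2}w_y$. By \eqref{cube},
\[
\sn{\Zc_R}\le2r^{j/2}\sum_yw_y\,\sn{\Hc_r}\le38\sn{\Hc_r}.
\]

Do this for every $S$ and each of its four lists. By Lemma \ref{gadget}, we obtain at most $4\cdot3^D$ tensors $\Zc^l$ and signs $\varepsilon_l$ such that
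\[
\mu_T(\Xc)-\mu_T(\Yc)=\sum_l\varepsilon_l\,\mu_T(\Zc^l)\qquad\text{for all }T\in\Sf_k .
\]
Let $\Ac$ and $\Bc$ be the direct sums of the $\Zc^l$ with $\varepsilon_l=-1$ and $\varepsilon_l=1$ respectively. Then $\Xc\oplus\Ac\simeq\Yc\oplus\Bc$. Each $\Zc^l$ has size $2qr\le16Dn'$, so both sides have size at most $n$ if $c$ is small enough. By \eqref{sum},
\[
\sn\Xc\le\sn{\Xc\oplus\Ac}=\sn{\Yc\oplus\Bc}\le\sn\Yc+C\sn{\Hc_r}.
\]
The same holds with $\Xc$ and $\Yc$ exchanged.
\end{proof}

\begin{coro}\label{compare}
Let $\sn\cdot$ be an $\Sf_k$-spectral seminorm on $\Rb^{n\times\cdots\times n}$ and let $r\le cn$ be admissible. With $\nu_r$ as in \eqref{nu}, every $\Yc$ satisfies $\sn\Yc\le C\sn{\Hc_r}\,\nu_r(\Yc)$. If also $r\le\sqrt n$, then
\[
\sn\Yc\le C\sn{\Hc_r}(n/r)^{k/2}\|\Yc\|_F .
\]
\end{coro}
\begin{proof}
Cut $\Yc$ into at most $C$ blocks of size at most $cn$. The matricizations of a block are submatrices of those of $\Yc$, so passing to a block does not increase $\nu_r$. Compare each block with the zero tensor using Lemma \ref{lip}. For the second claim, use $\|\Yc_{(S)}\|\le\|\Yc\|_F$ and $\|\Yc_{(S)}\|_*\le n^{|S|/2}\|\Yc\|_F$.
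\end{proof}

\subsection{Comparison with an arbitrary low rank tensor}
To replace $\Hc_r$ by an arbitrary tensor, we take a Kronecker product with a tensor in which one matricization has much larger rank than all the others.

\begin{lemm}\label{every}
Let $\sn\cdot$ be an $\Sf_k$-spectral seminorm on $\Rb^{n\times\cdots\times n}$. Let $\Xc$ have Tucker rank at most $r$, where $n\ge Cr^{D^3}$. Then, for every $\Yc$,
\[
\tau(\Xc)\,\sn\Yc\le Cn^{k/2}\|\Yc\|_F\,\sn\Xc .
\]
\end{lemm}
\begin{proof}
Increasing $r$ by a factor at most $2D$, we may assume that it is admissible. By invariance and homogeneity, we may assume that $\Xc$ has size $r$ and $\|\Xc\|_F=1$. Put $\beta=\sn\Xc$ and $\tau=\tau(\Xc)\le r^{k/2}$, and let
\[
\ell=r^{D+k},\qquad p=\ell^k,\qquad F=p^{D-1},\qquad\rho=r\ell^{D-1}.
\]
Then $\rho$ is admissible, $\rho^k=r^kF$ and $\rho\le r^{3D^2/2}$. Hence $\rho^k$ and $\rho^2$ are at most $r^{D^3}$. The tensors constructed below have size at most $2^D\rho^k$, so the size conditions of Lemma \ref{lip} and Corollary \ref{compare} will hold. Some entry of $\Xc$ has modulus at least $r^{-D/2}$. Therefore $\sn{\Hc_1}\le r^{D/2}\beta$, that is,
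\begin{equation}\label{cheap}
\ell^{-1/2}\sn{\Hc_1}\le r^{-k/2}\beta .
\end{equation}

Fix $S\in\Sf_k$ with $|S|=k$, and choose a tree on $[D]$ whose edges all join $S$ to $S^c$. To each edge attach the matrix $p^{-1/2}I_p$, viewed as a tensor whose other modes have dimension one. Let $\Ec$ be the Kronecker product of these $D-1$ tensors. It has unit Frobenius norm and size at most $F$. If $T$ cuts $h$ edges, then $\sigma^{(T)}(\Ec)$ consists of $p^h$ equal values. Only $S$ and $S^c$ cut all the edges. So $\Ec_{(S)}$ has rank $F$, while $\Ec_{(T)}$ has rank at most $F/\ell$ for every other $T\in\Sf_k$.

The map $\Zc\mapsto\sn{\Xc\boxtimes\Zc}$ is an $\Sf_k$-spectral seminorm on tensors of size $\lfloor n/r\rfloor$, and its value at $\Hc_1$ is $\beta$. Corollary \ref{compare}, with reference tensor $\Hc_1$, gives
\[
\sn{\Xc\boxtimes\Ec}\le C\beta\sqrt F .
\]
Let $s\in\Rb^{r^k}$ list the singular values of $\Xc_{(S)}$, and let $\Delta(s)$ be the diagonal tensor with diagonal $s$. The unit tensors $\Xc\boxtimes\Ec$ and $\Delta(s)\boxtimes\Ec$ have the same $S$-spectrum. Their other matricizations in $\Sf_k$ have rank at most $r^kF/\ell$. By Lemma \ref{lip} with reference tensor $\Hc_1$, and by \eqref{cheap},
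\[
\sn{\Delta(s)\boxtimes\Ec}\le C\beta\sqrt F+C\sn{\Hc_1}\sqrt{r^kF/\ell}\le C\beta\sqrt F .
\]
Average over the cyclic shifts of $s$, which give isospectral tensors. Since $\sum_is_i\ge\tau$, the unit tensor $\Wc_S=\Delta(r^{-k/2},\dots,r^{-k/2})\boxtimes\Ec$ satisfies
\[
\sn{\Wc_S}\le C\beta\rho^{k/2}/\tau .
\]

Let $\Wc$ be the direct sum of the $\Wc_S$ over $S\in\Sf_k$ with $|S|=k$. For such $S$ we have $\sigma^{(S)}(\Wc_S)=\sigma^{(S)}(\Hc_\rho)$. For $|T|<k$, the matrix $(\Hc_\rho)_{(T)}$ has rank at most $\rho^{k-1}\le\rho^k/\ell$. So, for each $T\in\Sf_k$, the multiset $\sigma^{(T)}(\Wc)\,\triangle\,\sigma^{(T)}(\Hc_\rho)$ comes from at most $2^D$ matrices of unit Frobenius norm and rank at most $\rho^k/\ell$. Lemma \ref{lip} and \eqref{cheap} now give
\[
\sn{\Hc_\rho}\le\sn\Wc+C\sn{\Hc_1}\sqrt{\rho^k/\ell}\le C\beta\rho^{k/2}\big(\tau^{-1}+r^{-k/2}\big)\le C\beta\rho^{k/2}/\tau .
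\]
Since $\rho\le\sqrt n$, the second part of Corollary \ref{compare}, with reference tensor $\Hc_\rho$, completes the proof.
\end{proof}

\subsection{The largest spectral norm}
Finally, among spectral norms equal to one on unit rank one tensors, the maximum of the nuclear norms of the matricizations is the largest up to a constant.

\begin{theo}\label{largest}
Assume that $\min_dn_d\ge C$ and let $\Sf$ be any family. Every $\Sf$-spectral seminorm on $\Rb^{n_1\times\cdots\times n_D}$ satisfies
\[
\sn\Yc\le C\sn{\Hc_1}\max_{S\in\Sf}\|\Yc_{(S)}\|_*\qquad\text{for all }\Yc .
\]
\end{theo}
\begin{proof}
By cutting into blocks and rescaling, we may assume that $\|\Yc\|_F=1$ and that $\Yc$ has format $n_1'\times\cdots\times n_D'$ with $n'_d=\lfloor cn_d\rfloor\ge1$. Replacing sets by their complements, we may assume that $n'_T\le n'_{T^c}$ for all $T\in\Sf$. Then $n'_S\le(n'_{[D]})^{1/2}\le n'_{T^c}$ for all $S,T\in\Sf$.

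Fix $S\in\Sf$. Lemma \ref{merge} with $\theta=1$ gives $\mu_S(\Yc)-\mu_S(\Hc_1)=\partial L-\partial L'$, where each list has at most $2n'_S$ pairs and total weight at most $9\|\Yc_{(S)}\|_*$.

In a box with sides $2^Dn'_d$, choose points greedily, as in the Gilbert--Varshamov argument, so that no two agree on $S$ or on any $T^c$ with $T\in\Sf$. There are at most $2^{D-1}$ such sets. For each of them, a chosen point excludes a fraction at most $1/(2^Dn'_S)$ of the box. We therefore obtain a separated set $\Gamma$ of $2n'_S$ points with $g=1$.

Apply Lemma \ref{gadget} to $L$ and $L'$, padded with zero pairs. Summing over the entries gives $\sn{\Zc_R}\le18\sn{\Hc_1}\|\Yc_{(S)}\|_*$. Collecting these tensors by sign over all $S$, as in the proof of Lemma \ref{lip}, gives $\Yc\oplus\Ac\simeq\Hc_1\oplus\Bc$. Both sides have dimension at most $Cn'_d$ in mode $d$, which is at most $n_d$ if $c$ is small enough. Since $\|\Yc_{(S)}\|_*\ge1$, the result follows from \eqref{sum}.
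\end{proof}

\end{document}
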